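# Convergence for every divergent schedule and a sharp cooling law in shrink-and-project sparse decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the shrink-and-project iteration behind LiMapS and the smoothed $\ell_0$ method depends on the schedule $\lambda_t$ of its sharpness parameter. LiMapS was known to converge when $\sum 1/\lambda_t<\infty$. We prove that it converges for every dictionary, every starting point and every schedule tending to infinity, monotone or not. Within a broad class of redescending shrinkages, this property holds exactly when the tail is regularly or rapidly varying. For these shrinkages the limit is governed by one number, the depth $c^*$ of the schedule, which for LiMapS is the abscissa of convergence of $\sum e^{-c\lambda_t}$. For schedules without sustained geometric growth, and from almost every starting point, all redundant coefficients of the limit have modulus at least $c^*$, and this bound is sharp. Such schedules therefore guarantee a basic solution almost everywhere exactly when $c^*=\infty$, a deterministic counterpart of Hajek's cooling law. In contrast, the limit depends continuously on the starting point for all dictionaries exactly when $c^*=0$. For geometric schedules we prove Hölder stability and, for the usual shrinkages, we find the critical ratio above which a given basic solution is almost never reached.

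**Keywords:** Underdetermined linear systems; Sparse recovery; Lipschitzian mappings; Graduated non-convexity; Cooling schedule; Regular variation

## 1. Introduction

Let $\Phi=[\phi_1,\dots,\phi_m]$ be an $n\times m$ dictionary of rank $n<m$. A sparse decomposition of a signal $s\in\mathbb R^n$ is a solution with few non-zero entries of

$$\Phi\alpha=s. \tag{1}$$

Finding the sparsest one is NP-hard [2]. Practical solvers select atoms greedily [3], minimize the $\ell_1$-norm [4], or follow the graduated non-convexity principle [5] and descend a smooth penalty that is slowly sharpened towards the $\ell_0$-norm. The last family includes the smoothed $\ell_0$ method SL0 [6] and the LiMapS algorithm of Adamo, Grossi, Lanzarotti and Lin [1]. Both shrink the coefficients and then project back onto the solutions of (1):

$$\alpha^{t+1}=\alpha^t-P\big(\alpha^t\odot w(\lambda_t|\alpha^t|)\big). \tag{2}$$

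Here $P$ is the orthogonal projector onto $\ker\Phi$. The weight is $w(u)=e^{-u}$ for LiMapS, and $w(u)=e^{-u^2/2}$ for SL0 with unit step.

The main design choice in (2) is the *schedule* $\{\lambda_t\}$. Experiments and statistical-physics computations indicate that the control of such a parameter strongly affects recovery [7,8], but little has been proved about it. In [1] convergence is obtained when $\sum1/\lambda_t<\infty$, because the steps are then summable, and general conditions on the schedule are left as an open problem. The analysis of SL0 in [9] requires a restricted isometry assumption and specific parameters.

For a fixed objective, convergence of descent methods follows from the Kurdyka–Łojasiewicz inequality [10,11]. Recent extensions to variable smoothing cover power schedules with exponents in restricted ranges [12,13], and some variable-smoothing methods can fail to converge [14]. For simulated annealing, by contrast, Hajek's theorem [15] says exactly how slowly one has to cool. In this paper we obtain exact answers for (2).

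Define the *depth* of a schedule by

$$c^*=\inf\Big\{c>0:\ \sum_t w(c\lambda_t)<\infty\Big\}\in[0,\infty]. \tag{3}$$

A solution of (1) is *basic* if the atoms in its support are linearly independent. It then has at most $n$ non-zero entries. Our results concern schedules tending to infinity and weights satisfying the shape conditions (W1) and (W2) of Section 2.1.

- All orbits converge, for all dictionaries and all such schedules, if and only if $uw(u)$ is regularly or rapidly varying (Theorem 1). This includes LiMapS and SL0 with unit step, and it is assumed in the items below.
- If the schedule is gradual, in the sense of Section 3, then from almost every starting point each redundant coefficient of the limit has modulus at least $c^*$. The bound is sharp. The limit is basic for every signal and almost every starting point if and only if $c^*=\infty$ (Theorem 2). For LiMapS with a non-decreasing gradual schedule, this means $\liminf\lambda_t/\log t=0$.
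- The limit is a continuous function of the starting point, for all dictionaries, if and only if $c^*=0$. For $\lambda_t=\lambda_0\gamma^t$ it is Hölder continuous with exponent $\log\gamma/\log(\gamma L)$, where $L$ is the Lipschitz constant of the shrinkage (Theorem 3).
- For $\lambda_t=\lambda_0\gamma^t$, and under a tameness assumption met by the usual weights, a basic solution with support $S$ is reached from an open set of starting points if $\gamma\|P_{SS}\|<1$, and only from a null set if $\gamma\|P_{SS}\|>1$ (Theorem 4).

An arbitrary schedule provides no fixed energy to descend. Our convergence proof uses instead the arrangement of the hyperplanes $\alpha_i=0$, in the spirit of the work on products of projections in [16,17]. The almost-everywhere statements use invariant cones, a classical tool closely related to the stable-manifold proofs of saddle avoidance [19,20]. In Theorem 2 the saddles flatten as $t\to\infty$, at different rates in different directions.

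Section 1.1 fixes the notation. Section 2 deals with convergence, Section 3 with the sparsity of the limit, and Section 4 with fast schedules. Section 5 concludes.

### 1.1. Notations and preliminary notions

We write $V=\ker\Phi$ and denote by $\mathcal A$ the affine set of solutions of (1). Null sets and open sets of starting points are relative to $\mathcal A$. The orthogonal projector onto a subspace $F$ is $\Pi_F$. For $F\subseteq X$, the orthogonal complement of $F$ in $X$ is $X\ominus F$. Scalar functions act on vectors entrywise, $\odot$ is the entrywise product, and $v_S$ is the vector $v$ with its entries outside $S$ set to zero.

For $\alpha\in\mathcal A$ let

$$X(\alpha)=\{v\in V:\operatorname{supp}v\subseteq\operatorname{supp}\alpha\},\qquad I(\alpha)=\bigcup_{v\in X(\alpha)}\operatorname{supp}v .$$

The indices in $I(\alpha)$ are called *redundant*: their atoms are linear combinations of the other atoms used by $\alpha$. We put

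$$\mu(\alpha)=\min_{i\in I(\alpha)}|\alpha_i| .$$

Thus $\alpha$ is basic if and only if $X(\alpha)=\{0\}$, and in that case $\mu(\alpha)=\infty$.

We use two published results.

**Fact A** (Meshulam [17]; see also [18, Fact 1.1]). In a Euclidean space, any sequence obtained by successive orthogonal projections onto members of a finite family of affine subspaces is bounded.

**Fact B** ([10, Theorem 2.9] with [11]). Let $\mathcal E$ be a $C^1$ function definable in an o-minimal structure. Suppose that a bounded sequence satisfies, for some $a,b>0$ and all $t$,

$$\mathcal E(z^{t+1})+a\|z^{t+1}-z^t\|^2\le\mathcal E(z^t),\qquad \|\nabla\mathcal E(z^{t+1})\|\le b\|z^{t+1}-z^t\|.$$

Then the sequence converges.

Fact B is needed only for Theorem 4.

## 2. Convergence of the iterative system

### 2.1. Redescending shrinkage mappings

Put $\psi(u)=u\,w(|u|)$. Throughout the paper we assume:

- **(W1)** $w:[0,\infty)\to(0,1]$ is $C^1$ and strictly decreasing, with $w(0)=1$.
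- **(W2)** $\psi$ is convex and non-increasing on some half-line $[u_0,\infty)$, and $\limsup_{u\to\infty}\psi(2u)/\psi(u)<1$.

Then $\psi$ is bounded and $C^1$, and both $\psi$ and $\psi'$ vanish at infinity. Moreover $\psi'(0)=1$ and $\psi'<1$ elsewhere. The shrinkage $f_\lambda(x)=x-\psi(\lambda x)/\lambda$ is strictly increasing, with Lipschitz constant $L=1-\inf\psi'>1$ independent of $\lambda$. Iteration (2) reads

$$\alpha^{t+1}=G_{\lambda_t}(\alpha^t),\qquad G_\lambda(\alpha)=\alpha-\lambda^{-1}P\psi(\lambda\alpha).$$

We record two consequences of (W2). First, for every $\theta>0$ and all large $u$,

$$\psi(v)\ge\psi(u)\quad\text{for }\theta\le v\le u. \tag{4}$$

Second, given $K,a>0$, every sufficiently small $\varepsilon>0$ satisfies

$$\psi(\varepsilon\lambda)\ge K\psi(a\lambda)\quad\text{for all large }\lambda. \tag{5}$$

The decisive property is regular or rapid variation [21]:

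- **(RV)** There is $p\in(0,\infty]$ such that $\psi(ru)/\psi(u)\to r^{-p}$ as $u\to\infty$, for every $r>1$.

Here $r^{-\infty}=0$. Since $\psi$ is eventually monotone, (RV) gives

$$\frac{\psi(\lambda_tx'_t)}{\psi(\lambda_tx_t)}\to\Big(\frac{x'}{x}\Big)^{-p} \tag{6}$$

whenever $\lambda_t\to\infty$, $x_t\to x>0$ and $x'_t\to x'>0$, provided that $p<\infty$ or $x'>x$.

The LiMapS and SL0 weights satisfy all three conditions with $p=\infty$. The weights $(1+u^2)^{-k}$ with $k>1/2$ satisfy them with $p=2k-1$. They correspond to the smoothed $\ell_q$ penalties with $q<1$, the Cauchy penalty and the Geman–McClure penalty.

**Lemma 1.** *For a fixed schedule and any $T$, the map $\alpha^0\mapsto\alpha^T$ pulls non-empty open sets back to non-empty open sets, and null sets back to null sets.*

**Proof.** It suffices to treat $G_\lambda$. It is continuous and differs from the identity by a bounded map, so it maps $\mathcal A$ onto $\mathcal A$ by Brouwer's theorem. Its derivative on $V$ is symmetric, with quadratic form $\sum_if'_\lambda(\alpha_i)v_i^2$. This form is positive definite outside finitely many hyperplanes of $\mathcal A$. Hence $G_\lambda$ is a local diffeomorphism outside a closed null set. □

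### 2.2. Two geometric lemmas

**Lemma 2.** *There is $M=M(\Phi)$ such that*

$$\|(\mathrm{Id}-PW_T)\cdots(\mathrm{Id}-PW_0)\|\le M$$

*for all $T$ and all diagonal matrices $W_t$ with entries in $[0,1]$. In particular, every orbit of (2) is bounded.*

**Proof.** Apply the product to a fixed vector $\alpha$. The result is affine in each $W_t$, so we may assume that all diagonal entries are $0$ or $1$. On $\alpha+V$, the map $\mathrm{Id}-PW_t$ is then the projection onto a coordinate subspace followed by the projection onto $\alpha+V$.

Suppose that finite compositions of these projections took $\alpha$ arbitrarily far. Since projections are non-expansive, they would do the same from any other point. Concatenating such compositions would contradict Fact A. Taking for $\alpha$ the vectors of a basis gives $M$. □

The next lemma constructs a norm that is insensitive to a force normal to a hyperplane as long as the point is close to that hyperplane.

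**Lemma 3.** *Let $q_1,\dots,q_k$ span a Euclidean space $E\neq\{0\}$. Let $\mathcal F$ consist of $E$ and all non-zero intersections of the subspaces $q_i^\perp$. There are numbers $\tau_F\in[1,\sqrt2]$ such that the norm*

$$N(z)=\max_{F\in\mathcal F}\tau_F\|\Pi_Fz\|$$

*has the following property. If $z\neq0$ and $F$ attains the maximum, then*

$$\langle q_i,z\rangle\,\langle q_i,\Pi_Fz\rangle>0\quad\text{whenever }\Pi_Fq_i\ne0 .$$

**Proof.** Let $\beta$ be the least value of $\|\Pi_Fq_i\|/\|q_i\|$ over the pairs with $\Pi_Fq_i\neq0$. Choose $\eta\in(0,1/2]$ with $\beta^2(1-\eta)>2\eta$. Put $\eta_F=\eta^{\dim F}$ and $\tau_F=(1-\eta_F)^{-1/2}$.

Let $F$ attain the maximum and put $z'=\Pi_Fz$. Comparison with $E$ gives $\|z'\|^2\ge(1-\eta_F)\|z\|^2$, and therefore

$$\|z-z'\|^2\le2\eta_F\|z'\|^2 .$$

Suppose that $q=\Pi_Fq_i\ne0$. The subspace $F'=F\cap q_i^\perp$ has dimension $\dim F-1$, and

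$$\|\Pi_{F'}z\|^2=\|z'\|^2-\langle q,z'\rangle^2/\|q\|^2 .$$

Comparison with $F'$ gives

$$\langle q,z'\rangle^2/\|q\|^2\ge(\eta_F/\eta-\eta_F)\|z'\|^2,$$

and this also holds trivially if $F'=\{0\}$. Consequently

$$\langle q_i,z'\rangle^2\ge\beta^2\,\frac{1-\eta}{\eta}\,\eta_F\|q_i\|^2\|z'\|^2>2\eta_F\|q_i\|^2\|z'\|^2\ge\langle q_i,z-z'\rangle^2 .$$

So $\langle q_i,z\rangle$ is non-zero and has the sign of $\langle q_i,z'\rangle$. □

### 2.3. Convergence for every divergent schedule

**Theorem 1.** *Let $w$ satisfy (W1) and (W2). The following are equivalent.*

1. *Condition (RV) holds.*
2. *For every $\Phi$, every $s$, every $\alpha^0\in\mathcal A$ and every positive sequence $\lambda_t\to\infty$, the orbit of (2) converges.*

**Proof that 1 implies 2.** The orbit is bounded and its steps are $O(1/\lambda_t)$. Its set $\Omega$ of cluster points is therefore compact and connected. Suppose that $\Omega$ is not a single point.

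Let $I$ be the set of coordinates that are not constant on $\Omega$, and let

$$X=\{v\in V:\operatorname{supp}v\subseteq I\}.$$

Differences of points of $\Omega$ lie in $X$. For $v\in X$ the other coordinates exert no force:

$$\langle v,\alpha^{t+1}-\alpha^t\rangle=-\lambda_t^{-1}\sum_{i\in I}v_i\,\psi(\lambda_t\alpha^t_i). \tag{7}$$

*Case 1: some coordinate in $I$ vanishes at a point of $\Omega$.* Choose $\bar\alpha\in\Omega$ for which $Z=\{i\in I:\bar\alpha_i=0\}$ is non-empty and maximal under inclusion. For $i\in Z$ let $q_i=\Pi_Xe_i$, where $e_i$ is the $i$-th coordinate vector. These vectors are non-zero. Let $E$ be their span and $N$ the norm of Lemma 3. Choose $\kappa>0$ with $\max_i|\langle q_i,z\rangle|\ge\kappa\|z\|$ on $E$.

Put $z(\alpha)=\Pi_E(\alpha-\bar\alpha)$ and $z^t=z(\alpha^t)$. For $\alpha\in\Omega$ and $i\in Z$ we have

$$\alpha_i=\langle q_i,z(\alpha)\rangle .$$

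Hence $z(\cdot)$ does not vanish identically on $\Omega$. By maximality of $Z$, no coordinate in $I\setminus Z$ vanishes at a point of $\Omega$ where $z(\alpha)=0$. By compactness there are $a,\varepsilon_0>0$ such that

$$|\alpha_i|>a\quad\text{for } i\in I\setminus Z,\ \ \alpha\in\Omega,\ \ N(z(\alpha))\le\varepsilon_0 .$$

Choose $\varepsilon>0$ smaller than $\varepsilon_0$ and than $\max_{\alpha\in\Omega}N(z(\alpha))$. By (5) we may also require

$$\kappa\,\psi(2\varepsilon\lambda)\ge3m\,\psi(a\lambda)\quad\text{for all large }\lambda. \tag{8}$$

Since $\liminf N(z^t)=0$ and $\limsup N(z^t)>\varepsilon$, infinitely many $t$ satisfy

$$N(z^t)<\varepsilon\le N(z^{t+1}).$$

Pass to a subsequence of these times along which $\alpha^t\to\alpha\in\Omega$ and one fixed $F$ attains the maximum in $N(z^{t+1})$. Put $z=z(\alpha)$ and $z'=\Pi_Fz$. Then $N(z)=\varepsilon$, the subspace $F$ attains the maximum at $z$, and $\varepsilon/\sqrt2\le\|z'\|\le\varepsilon$.

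The vectors $v^t=\Pi_F(z^t+z^{t+1})$ lie in $X$ and tend to $2z'$. By (7),

$$0<\|\Pi_Fz^{t+1}\|^2-\|\Pi_Fz^t\|^2=-\lambda_t^{-1}\sum_{i\in I}v^t_i\,\psi(\lambda_t\alpha_i^t). \tag{9}$$

We examine the terms of the last sum for large $t$.

- If $i\in Z$ and $\Pi_Fq_i=0$, then $v_i^t=\langle q_i,v^t\rangle=0$.
- For the other $i\in Z$, we have $v^t_i\to2\langle q_i,z'\rangle$ and $\alpha^t_i\to\langle q_i,z\rangle$. The term is positive by Lemma 3.
- At least one of these positive terms has $|v_i^t|\ge\kappa\varepsilon$. Since $0<|\alpha_i|\le\varepsilon$, it is at least $\kappa\varepsilon\,\psi(2\varepsilon\lambda_t)$.
- The terms with $i\in I\setminus Z$ have total modulus at most $3m\varepsilon\,\psi(a\lambda_t)$.

By (8) the sum is non-negative, which contradicts (9).

*Case 2: no coordinate in $I$ vanishes on $\Omega$.* By connectedness each of them has constant sign on $\Omega$. After changing the signs of some coordinates, we may assume that they are all positive. Define the concave function

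$$U(\alpha)=\min_{i\in I}\alpha_i\quad(p=\infty),\qquad U(\alpha)=\sum_{i\in I}\int_1^{\alpha_i}x^{-p}\,dx\quad(p<\infty).$$

Take finitely many points of $\Omega$ on which no coordinate in $I$ is constant, and let $\alpha^\circ$ be their average. Then $U(\alpha^\circ)>\min_\Omega U$. For $p=\infty$ this holds because $\alpha_i^\circ>\min_{\alpha\in\Omega}\alpha_i$ for every $i\in I$. For $p<\infty$ it follows from strict concavity. Hence the non-empty compact convex set

$$C=\{\alpha\in\operatorname{conv}\Omega:\ U(\alpha)\ge U(\alpha^\circ)\}$$

misses some point of $\Omega$.

Fix $\bar\alpha\in\Omega$ and put $y^t=\bar\alpha+\Pi_X(\alpha^t-\bar\alpha)$, so that $y^t-\alpha^t\to0$. Let $\xi^t$ be the point of $C$ nearest to $y^t$, and let $D_t=\|y^t-\xi^t\|$. Choose $\varepsilon>0$ with $\limsup D_t>\varepsilon$. Put $g^t=\psi(\lambda_t\alpha^t_I)$, whose entries in $I$ are positive for large $t$. The distance to $C$ is convex and $y^t-\xi^t\in X$, so (7) gives, when $D_t>0$,

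$$D_{t+1}-D_t\ge\frac{\langle g^t,\xi^t-y^t\rangle}{\lambda_tD_t}. \tag{10}$$

We claim that, for some $b>0$,

$$\langle g^t,\xi^t-y^t\rangle\ge b\|g^t\|_1\quad\text{for all large $t$ with }D_t\ge\varepsilon .$$

Otherwise, along a subsequence, $\alpha^t\to\alpha\in\Omega\setminus C$, $\xi^t\to\xi\in C$ and $g^t/\|g^t\|_1\to g$, with $\langle g,\xi-\alpha\rangle\le0$. We identify $g$ from (6). If $p<\infty$, it is a positive multiple of $\nabla U(\alpha)$. If $p=\infty$, it is a probability vector carried by the indices that attain the minimum in $U(\alpha)$. In both cases it is a positive multiple of a supergradient of $U$ at $\alpha$. Since $U(\xi)>U(\alpha)$, we obtain $\langle g,\xi-\alpha\rangle>0$. This proves the claim.

By (10), once $D_t\ge\varepsilon$ at a sufficiently late time, the bounded sequence $D_t$ is non-decreasing from then on, and $\sum\|g^t\|_1/\lambda_t<\infty$. But $\|y^{t+1}-y^t\|\le\|g^t\|_1/\lambda_t$ by (7). So $y^t$ converges, and hence so does $\alpha^t$. This contradiction completes the proof of the implication.

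**Proof that 2 implies 1.** Suppose that $\psi(ru)/\psi(u)$ has a limit for every $r>1$. This limit is a multiplicative, non-increasing function of $r$, and it is less than $1$ at $r=2$. It therefore equals $r^{-p}$ for some $p\in(0,\infty]$.

So if (RV) fails, there are $r>1$, $\beta\in(0,1)$ and $\eta>0$ with

$$\liminf_{u\to\infty}\frac{\psi(ru)}{\psi(u)}<\beta-2\eta,\qquad\limsup_{u\to\infty}\frac{\psi(ru)}{\psi(u)}>\beta+2\eta .$$

For $u\ge u_0$, the functions $x\mapsto\psi(xu)/\psi(u)$ are convex and non-increasing on $[1,\infty)$, with values in $(0,1]$. They are thus uniformly Lipschitz near $r$. Hence there is an interval $J\subset(1,\infty)$ around $r$ with two properties. There are arbitrarily large $u$, called *low*, for which the function is at most $\beta-\eta$ on $J$. There are also arbitrarily large $u$, called *high*, for which it is at least $\beta+\eta$ on $J$.

Take $\Phi=(1,\beta)$ and write the solutions of $\Phi\alpha=1+\beta r$ as $\alpha=(1+\beta z,\ r-z)$. Choose $\bar z>0$ such that $\alpha_1\in[1/2,2]$ and $\alpha_2/\alpha_1\in J$ for $|z|\le2\bar z$. A step with $\lambda=u/\alpha_1$ changes $z$ by

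$$\frac{\psi(u\alpha_2/\alpha_1)-\beta\psi(u)}{\lambda(1+\beta^2)} .$$

For low or high $u$, this change has modulus between $\eta w(u)/4$ and $2w(u)$. It is negative for low $u$ and positive for high $u$.

Start from $z=0$ and use only values of $u$ with $2w(u)\le\bar z$. Keep one low value until $z\le-\bar z$, then one high value until $z\ge\bar z$, and repeat with values tending to infinity. Each phase is finite. The resulting schedule diverges, and the orbit does not converge. □

**Remark 1.** Theorem 1 is a statement about each individual orbit. It therefore covers schedules chosen adaptively from the iterates, at random, or with reheating. It also applies to robust linear regression with an annealed redescending loss, on taking for $\mathcal A$ the affine set of residual vectors.

## 3. Sparsity of the limit

From now on (RV) holds and $\lambda_t\to\infty$, and $\alpha^\infty$ denotes the limit of the orbit. By (3), the series $\sum w(c\lambda_t)$ diverges for $c<c^*$ and converges for $c>c^*$. If $p<\infty$, the depth is either $0$ or $\infty$.

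We call the schedule *gradual* if there is $\Gamma>1$ such that

$$\limsup_{t\to\infty}\lambda_{t+j}/\lambda_t<\Gamma\quad\text{for every }j\ge1 .$$

This holds when $\lambda_{t+1}/\lambda_t\to1$. It also holds for staircase schedules with bounded ratios between stages and stage lengths tending to infinity.

### 3.1. Motion transversal to a support

Fix $\bar\alpha\in\mathcal A$, with support $S$ and zero set $Z$. Put $X=X(\bar\alpha)$, $E=V\ominus X$ and

$$y(\alpha)=\Pi_E(\alpha-\bar\alpha),\qquad R_\varepsilon=\{\alpha\in\mathcal A:\ \|y(\alpha)\|\le\varepsilon,\ \|\Pi_X(\alpha-\bar\alpha)\|\le\varepsilon\}.$$

For $\alpha\in\mathcal A$ we have $\alpha_Z=y(\alpha)_Z$. There is $\kappa\in(0,1]$ with $\|y_Z\|\ge\kappa\|y\|$ for all $y\in E$. Choose $a>0$ with $|\bar\alpha_i|\ge2a$ for all $i\in S$.

**Lemma 4.** *For every sufficiently small $\varepsilon>0$ and every $\theta>0$, the following holds for all large $\lambda$. Let $\alpha\in R_\varepsilon$, $y=y(\alpha)$ and $y^+=y(G_\lambda(\alpha))$. Then*

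$$\|y^+\|\le\big(1-\kappa^2w(\lambda\|y\|)\big)\|y\|+\sqrt m\,\psi(a\lambda)/\lambda . \tag{11}$$

*If moreover $\lambda\|y\|\ge\theta$, then*

$$\|y^+\|\le\|y\|-\tfrac12\kappa^2\varepsilon\,w(\varepsilon\lambda). \tag{12}$$

**Proof.** Take $2\varepsilon\le a$, so that $|\alpha_i|\ge a$ on $R_\varepsilon$ for $i\in S$. Let $W$ be the diagonal matrix with entries $w(\lambda|\alpha_i|)$ on $Z$ and zero on $S$. Then

$$y^+=y-\Pi_EWy-\lambda^{-1}\Pi_E\psi(\lambda\alpha_S).$$

On $E$, the operator $\Pi_EW$ is symmetric with spectrum in $[\kappa^2w(\lambda\|y\|),1]$. This gives (11).

If $\lambda\|y\|\ge\theta$, then $\psi(\lambda\|y\|)\ge\psi(\varepsilon\lambda)$ by (4). By (5) we may assume $\kappa^2\psi(\varepsilon\lambda)\ge2\sqrt m\,\psi(a\lambda)$. Substituting both bounds in (11) gives (12). □

**Lemma 5.** *Let the schedule be gradual and let $\varepsilon<c^*$ be as in Lemma 4. If an orbit eventually stays in $R_\varepsilon$, then $r_t=\lambda_t\|y(\alpha^t)\|$ tends to $0$.*

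**Proof.** Since $\sum w(\varepsilon\lambda_t)=\infty$, inequality (12) shows that $\liminf r_t=0$.

Put $\omega=\kappa^2w(1)$ and choose $k$ with $\Gamma(1-\omega)^k\le1/2$. Fix $\theta\in(0,1]$, and let $t$ be large with $r_t\le\theta/(2\Gamma)$. As long as $r_{t+i}\le1$ for all $i<j$, with $j\le k$, inequality (11) and gradualness give

$$r_{t+j}\le\Gamma(1-\omega)^jr_t+\Gamma\sqrt m\sum_{i<j}\psi(a\lambda_{t+i}).$$

The last term tends to zero as $t\to\infty$. By induction, $r_{t+j}\le\theta$ for $j\le k$, and $r_{t+k}\le\theta/(2\Gamma)$. Repeating the argument shows that $r_{t'}\le\theta$ for all $t'\ge t$. □

### 3.2. Attracting and repelling points

**Lemma 6.** *Suppose that $\bar\alpha$ is basic or that $\mu(\bar\alpha)>c^*$. For every small $\varepsilon>0$ there is a non-empty open set of starting points whose limits lie in $R_\varepsilon$. If $\bar\alpha$ is basic and $c^*>0$, these limits equal $\bar\alpha$.*

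**Proof.** Let $\alpha\in R_\varepsilon$, let $\lambda$ be large, and apply Lemma 4 with $\theta=1$. If $\lambda\|y\|\ge1$, then $\|y^+\|\le\varepsilon$ by (12). If $\lambda\|y\|<1$, the same bound follows from (11).

If $\bar\alpha$ is basic, there is no component along $X$. Otherwise that component moves by at most

$$\|\alpha\|\,w\big((\mu(\bar\alpha)-2\varepsilon)\lambda\big),$$

because vectors of $X$ are supported on $I(\bar\alpha)$. For small $\varepsilon$ these bounds are summable along the schedule.

Thus, for large $T$, every orbit with $\|\alpha^T-\bar\alpha\|<\varepsilon/2$ stays in $R_\varepsilon$. Lemma 1 provides the open set of starting points.

Finally, let $\bar\alpha$ be basic and $\varepsilon<c^*$. If $y(\alpha^\infty)\ne0$, then (12) applies at all late times, which contradicts $\sum w(\varepsilon\lambda_t)=\infty$. □

**Lemma 7.** *Let the schedule be gradual and let $\mu(\bar\alpha)<c^*$. For small $\varepsilon>0$, the starting points whose orbits eventually stay in $R_\varepsilon$ form a null set.*

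**Proof.** Write $I=I(\bar\alpha)$. If $p<\infty$, put $J=I$, and note that $c^*=\infty$ in this case. If $p=\infty$, put $J=\{i\in I:|\bar\alpha_i|=\mu(\bar\alpha)\}$. Define

$$X_2=\{v\in X:v_J=0\},\qquad X_1=X\ominus X_2 .$$

Then $X_1\ne\{0\}$, and $\|u_J\|^2\ge\kappa_1\|u\|^2$ on $X_1$ for some $\kappa_1>0$.

Put $\ell=\max_{i\in J}|\bar\alpha_i|+2\varepsilon$. Take $\varepsilon$ so small that $\ell<c^*$ and that, on $R_\varepsilon$, all coordinates in $I\setminus J$ have modulus at least $\ell+2\varepsilon$. Choose $\theta_0>0$ with $\psi'\ge1/2$ on $[-\theta_0,\theta_0]$.

Let $\mathcal S_T$ be the set of positions at time $T$ of the orbits that satisfy $\alpha^t\in R_\varepsilon$ and $r_t\le\theta_0$ for all $t\ge T$. By Lemmas 1 and 5, it suffices to show that $\mathcal S_T$ is null for large $T$.

*The difference of two orbits.* Let $\delta$ be the difference of two such orbits at a time $t\ge T$. By the mean value theorem, the next difference is

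$$\delta^+=\delta-PH\delta+PB\delta .$$

Here $H$ is diagonal, supported on $Z$, with entries in $[1/2,1]$ there. The matrix $B$ is diagonal, supported on $S$, with entries in $[0,-\psi'(a\lambda_t)]$. In particular $\|B\|\to0$ uniformly.

By convexity of the tail of $\psi$, the entries of $B$ on $J$ are at least

$$b_t:=-\psi'(\ell\lambda_t)\ge\frac{\psi(\ell\lambda_t)-\psi((\ell+\varepsilon)\lambda_t)}{\varepsilon\lambda_t}.$$

By (RV), $b_t$ is eventually at least a positive constant times $w(\ell\lambda_t)$. Hence $\sum b_t=\infty$.

The set $I\setminus J$ is empty unless $p=\infty$. In that case the entries of $B$ on it are at most

$$-\psi'((\ell+2\varepsilon)\lambda_t)\le\frac{\psi((\ell+\varepsilon)\lambda_t)}{\varepsilon\lambda_t}=o(b_t).$$

*An invariant cone.* Write $\delta=u+v+z$ with $u\in X_1$, $v\in X_2$ and $z\in E$, and set

$$q(\delta)=\|u\|^2-\|v\|^2-\|z\|^2 .$$

Since $H\delta=Hz$ is orthogonal to $X$, we have $\delta-PH\delta=u+v+\tilde z$, where $\tilde z=z-\Pi_EHz$. This vector satisfies

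$$\|\tilde z\|^2\le(1-\kappa^2/2)\|z\|^2,\qquad\|z-\tilde z\|\le\|z\| .$$

Expanding $q(\delta^+)$ gives

$$
\begin{aligned}
q(\delta^+)-q(\delta)&\ge\tfrac12\kappa^2\|z\|^2+2\langle u-v-\tilde z,B\delta\rangle-\|B\delta\|^2\\
&\ge\tfrac14\kappa^2\|z\|^2+2\langle u,Bu\rangle-2\langle v+z,B(v+z)\rangle-5\kappa^{-2}\|B\delta\|^2 .
\end{aligned}
$$

In the second line we used the symmetry of $B$ and the bound $2\|z\|\|B\delta\|\le\frac14\kappa^2\|z\|^2+4\kappa^{-2}\|B\delta\|^2$. Since $B$ is positive semidefinite,

$$\|B\delta\|^2\le2\|B\|\big(\langle u,Bu\rangle+\langle v+z,B(v+z)\rangle\big),$$

$$\langle v+z,B(v+z)\rangle\le2\langle v,Bv\rangle+2\|B\|\|z\|^2 .$$

Once $\|B\|\le\kappa^2/24$, it follows that

$$q(\delta^+)-q(\delta)\ge\langle u,Bu\rangle-6\langle v,Bv\rangle\ge\kappa_1b_t\|u\|^2-o(b_t)\|v\|^2 ,$$

because $v$ is supported on $I\setminus J$.

If $q(\delta)>0$, then $\|v\|<\|u\|$. For large $T$ we then get

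$$q(\delta^+)\ge(1+\kappa_1b_t/2)\,q(\delta).$$

This would force $q\to\infty$, which is impossible in $R_\varepsilon$.

Thus every difference of two points of $\mathcal S_T$ satisfies $\|u\|\le\|v+z\|$. So $\mathcal S_T$ lies in the graph of a Lipschitz map from a subset of $V\ominus X_1$ into $X_1$, and it is null. □

### 3.3. The cooling law

**Theorem 2.** *Assume (W1), (W2) and (RV). Let $\lambda_t\to\infty$ be a gradual schedule of depth $c^*$, fixed independently of the starting point. Let $\Phi$ be any dictionary.*

1. *For every $s$ and almost every $\alpha^0\in\mathcal A$, we have $\mu(\alpha^\infty)\ge c^*$.*
2. *If $\bar\alpha\in\mathcal A$ is basic or $\mu(\bar\alpha)>c^*$, then every neighbourhood of $\bar\alpha$ contains the limits of a non-empty open set of starting points.*
3. *The limit is basic for every $s$ and almost every $\alpha^0$ if and only if*

$$\sum_tw(c\lambda_t)=\infty\quad\text{for every }c>0. \tag{13}$$

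*Part 2 and the necessity of (13) hold without gradualness.*

**Proof.** The set $\{\mu<c^*\}$ is covered by the interiors of countably many neighbourhoods $R_\varepsilon$ given by Lemma 7. Together with Theorem 1, this proves part 1. Part 2 is Lemma 6.

If (13) holds, then $c^*=\infty$ and part 1 applies. If it fails, take $\bar\alpha$ with all entries larger than $c^*$, and put $s=\Phi\bar\alpha$. By part 2, an open set of starting points has limits with $m>n$ non-zero entries. □

For non-decreasing schedules, the formula for the abscissa of convergence of a Dirichlet series gives the first two rows of the following table.

| Weight | Depth $c^*$ |
|---|---|
| $e^{-u}$ (LiMapS) | $\limsup\,(\log t)/\lambda_t$ |
| $e^{-u^2/2}$ (SL0) | $\limsup\sqrt{2\log t}/\lambda_t$ |
| $(1+u^2)^{-k}$ | $\infty$ if $\sum\lambda_t^{-2k}=\infty$, and $0$ otherwise |

**Remark 2.** With $\lambda_t=c^{-1}\log(t+2)$, LiMapS acts as an exact threshold at level $c$. From almost every starting point no redundant coefficient survives below $c$, whereas any solution whose redundant coefficients all exceed $c$ can be approached. Every schedule with $\sum1/\lambda_t<\infty$ has depth zero, so its limits are dense in $\mathcal A$. The hypothesis under which convergence was proved in [1] thus rules out a sparsity guarantee valid for almost all starting points.

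When (13) holds, the exceptional orbits can also be described. We call $\alpha\in\mathcal A$ *balanced* in the following cases.

- For $p<\infty$: $\sum_{i\in I(\alpha)}v_i\operatorname{sgn}(\alpha_i)|\alpha_i|^{-p}=0$ for all $v\in X(\alpha)$.
- For $p=\infty$: no non-zero $v\in X(\alpha)$ has $v_i\alpha_i>0$ at all the indices that minimize $|\alpha_i|$ over $\operatorname{supp}v$.

Basic solutions are balanced. The second definition is the lexicographic max-min condition familiar from the nucleolus of a game [22].

**Proposition 1.** *There is at most one balanced solution with each sign pattern. If (13) holds, the limit is balanced for every starting point, whether or not the schedule is gradual.*

**Proof.** Let $\alpha\ne\alpha'$ be solutions with the same signs, and put $v=\alpha'-\alpha$. If $p<\infty$, the two balance equations for $v$ contradict the strict monotonicity of $x^{-p}$. If $p=\infty$, assume by symmetry that $\min|\alpha_i|\le\min|\alpha'_i|$, both minima being over $\operatorname{supp}v$. At every index attaining the first minimum we have $|\alpha'_i|>|\alpha_i|$. Hence $\alpha$ is not balanced.

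Now suppose that $\alpha^\infty$ is not balanced. By (6), there are $v\in X(\alpha^\infty)$ and $b,c>0$ such that

$$\langle v,\alpha^t-\alpha^{t+1}\rangle=\lambda_t^{-1}\langle v,\psi(\lambda_t\alpha^t)\rangle\ge b\,w(c\lambda_t)$$

for all large $t$. This contradicts (13) and the convergence of the orbit. □

## 4. Performance of fast schedules

### 4.1. Sensitivity to noise

We now let $\alpha^0$ range over $\mathbb R^m$, with $s=\Phi\alpha^0$. The usual initialization is $\alpha^0=\Phi^\dagger s$, so continuity in $\alpha^0$ implies stability under noise in $s$. The noise estimate in [1, Remark 2] contains an additive term that does not vanish with the noise. The next result removes it.

**Theorem 3.** *Assume (W1), (W2) and (RV), and fix a schedule $\lambda_t\to\infty$. The map $\alpha^0\mapsto\alpha^\infty$ is continuous on $\mathbb R^m$ for every dictionary if and only if $c^*=0$. If $\lambda_t=\lambda_0\gamma^t$ with $\gamma>1$, then*

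$$\|\alpha^\infty-\tilde\alpha^\infty\|\le C\|\alpha^0-\tilde\alpha^0\|^{\log\gamma/\log(\gamma L)}\quad\text{whenever }\|\alpha^0-\tilde\alpha^0\|\le1,$$

*where $C$ depends only on $m$, $w$, $\lambda_0$ and $\gamma$.*

**Proof.** *Depth zero.* Let $\alpha^t\to\bar\alpha$, and let $S$, $Z$ and $a$ be as in Section 3.1. For another orbit $\tilde\alpha^t$, put $\delta^t=\tilde\alpha^t-\bar\alpha$. Then

$$\delta^{t+1}=(\mathrm{Id}-PW_t)\delta^t-\lambda_t^{-1}P\psi(\lambda_t\tilde\alpha^t_S),$$

where $W_t$ is diagonal with entries $w(\lambda_t|\tilde\alpha_i^t|)$ on $Z$ and zero on $S$. If $\|\delta^j\|\le a$ for $T\le j<t$, Lemma 2 gives

$$\|\delta^t\|\le M\Big(\|\delta^T\|+(\|\bar\alpha\|+a)\sum_{j\ge T}w(a\lambda_j)\Big).$$

Given $\varepsilon\in(0,a)$, the right side is less than $\varepsilon$ if we first take $T$ large and then take $\tilde\alpha^0$ close to $\alpha^0$. By induction the bound holds for all $t\ge T$. This proves continuity.

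*Positive depth.* Take $\Phi=(1,1)$, $b\in(0,c^*)$ and $\alpha=(b+z,\ b-z)$. A step maps $z$ to

$$\tfrac12\big(f_\lambda(b+z)-f_\lambda(b-z)\big),$$

which is odd and strictly increasing in $z$. So $z=0$ is fixed, and positive values stay positive.

Suppose that an orbit with $z_0>0$ has a limit $z_\infty<b$. Its increments

$$\frac{\psi(\lambda_t(b-z_t))-\psi(\lambda_t(b+z_t))}{2\lambda_t}$$

are eventually non-negative, so $z_\infty>0$. By (6), they are then eventually at least a positive constant times $w(b\lambda_t)$, which is not summable. Hence $z_\infty\ge b$ for all $z_0>0$, and the limit is discontinuous at $z_0=0$.

*Geometric schedules.* Put $d_t=\|\alpha^t-\tilde\alpha^t\|$ and assume $0<d_0\le1$. Since $G_\lambda(\alpha)=Pf_\lambda(\alpha)+(\mathrm{Id}-P)\alpha$, and the second term is constant along each orbit,

$$d_{t+1}^2\le L^2d_t^2+d_0^2 .$$

Hence $d_t\le L^{t+1}d_0/\sqrt{L^2-1}$. Summing the later steps also gives

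$$\|\alpha^\infty-\alpha^t\|\le\frac{\sqrt m\,\sup\psi}{\lambda_t(1-1/\gamma)} , \tag{14}$$

and likewise for $\tilde\alpha$. The choice $t=\lfloor\log(1/d_0)/\log(\gamma L)\rfloor$ yields the claim. □

By Theorems 2 and 3, no divergent schedule gives both almost-everywhere basic limits and a continuous limit map for all dictionaries.

### 4.2. The critical ratio and the phase transition

A geometric schedule has depth zero, but it can still reach a sparse solution exactly. Let $x\in\mathcal A$ be basic, with support $S$, and put

$$\varrho=\|P_{SS}\|=\max\{\|v_S\|^2:v\in V,\ \|v\|=1\}<1,$$

where $P_{SS}$ is the principal submatrix of $P$ indexed by $S$.

**Theorem 4.** *Assume (W1), (W2) and (RV), and let $\psi$ have a primitive definable in an o-minimal structure, as it does for all the weights listed in Section 2.1. Let $\lambda_t=\lambda_0\gamma^t$ with $\gamma>1$. The set of starting points with $\alpha^\infty=x$ has non-empty interior if $\gamma\varrho<1$, and is null if $\gamma\varrho>1$.*

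**Proof.** Let $Z$ be the zero set of $x$, and rescale the error as $Y^t=\lambda_t(\alpha^t-x)\in V$. By (14), $\alpha^\infty=x$ if and only if $Y^t$ is bounded. The iteration becomes

$$Y^{t+1}=\mathcal T(Y^t)+h_t(Y^t),$$

where

$$\mathcal T(Y)=\gamma\big(Y-P\psi(Y_Z)\big),\qquad h_t(Y)=-\gamma P\psi(\lambda_tx+Y_S).$$

On bounded sets, the derivative of $h_t$ tends to zero uniformly. By (W2), $\psi$ decays at least like a negative power, so on bounded sets $\|h_t\|=O(\beta^t)$ for some $\beta\in(0,1)$.

The derivative $D\mathcal T(Y)$ is symmetric on $V$. Since $\psi'\le1=\psi'(0)$,

$$\langle v,D\mathcal T(Y)v\rangle\ge\gamma\|v_S\|^2=\langle v,D\mathcal T(0)v\rangle . \tag{15}$$

If $\gamma\varrho<1$, then $\mathcal T$ maps a small ball about $0$ into a strictly smaller concentric ball. For large $t$ the ball is therefore invariant under $\mathcal T+h_t$, and Lemma 1 proves the first claim.

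Now let $\gamma\varrho>1$. We first show that every bounded sequence $Y^t$ converges. By (15), $\mathcal T=\nabla\mathcal H$ for a convex definable function $\mathcal H$ on $V$. Put $\mathcal E(Y)=\frac12\|Y\|^2-\mathcal H(Y)$, which has a Lipschitz gradient. The step is

$$d^t=Y^{t+1}-Y^t=-\nabla\mathcal E(Y^t)+h_t(Y^t).$$

Convexity of $\mathcal H$ gives

$$\mathcal E(Y^{t+1})\le\mathcal E(Y^t)+\langle\nabla\mathcal E(Y^t),d^t\rangle+\tfrac12\|d^t\|^2\le\mathcal E(Y^t)-\tfrac14\|d^t\|^2+\|h_t(Y^t)\|^2 .$$

We absorb the error into an auxiliary variable, a device used for inexact descent methods in [23]. Let $\zeta_t=K\beta^t$, with $K$ so large that

$$\zeta_t^2-\zeta_{t+1}^2\ge\|h_t(Y^t)\|^2+\tfrac14(\zeta_t-\zeta_{t+1})^2 .$$

Then $(Y^t,\zeta_t)$ satisfies the first hypothesis of Fact B for the function $\mathcal E(Y)+\zeta^2$. It satisfies the second because $\nabla\mathcal E$ is Lipschitz and both $\|h_t(Y^t)\|$ and $\zeta_{t+1}$ are $O(\zeta_t-\zeta_{t+1})$. Hence $Y^t$ converges.

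Next fix any $Y^*\in V$. By (15), $D\mathcal T(Y^*)$ is positive semidefinite and its largest eigenvalue $\tau$ exceeds $1$. Let $\Pi$ be the projector onto the corresponding eigenspace. Choose $\tau'\in[1,\tau)$ bounding the other eigenvalues, and choose $\eta>0$ with $\tau-2\eta>\tau'+2\eta$. On a small ball about $Y^*$, and for large $t$, the derivative of $\mathcal T+h_t$ is within $\eta$ of $D\mathcal T(Y^*)$.

Consider two orbits that stay in this ball from a late time $T$ on. If their difference $\delta$ satisfies $\|\Pi\delta\|>\|\delta-\Pi\delta\|$, then the next difference satisfies

$$\|\Pi\delta^+\|\ge(\tau-2\eta)\|\Pi\delta\|>(\tau'+2\eta)\|\Pi\delta\|\ge\|\delta^+-\Pi\delta^+\| .$$

The difference would then grow geometrically, which is impossible. So the positions of such orbits at time $T$ lie in a Lipschitz graph of positive codimension. Countably many of these open balls cover $V$, and Lemma 1 completes the proof. □

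**Remark 3.** Since $\operatorname{tr}P=m-n$, some diagonal entry of $P$ is at least $1-n/m$. Suppose that $\Phi$ has no zero column. Reaching every $1$-sparse vector from a set of positive measure then requires $\gamma\le m/(m-n)$. So the ratio $\gamma$, which is a constant in the complexity estimate of [1], must tend to $1$ as $n/m\to0$.

**Remark 4.** Let $\Phi$ have independent standard Gaussian entries, and let $S$ be independent of $\Phi$. Suppose that $n/m\to\delta$ and $|S|/n\to\rho$, both in $(0,1)$. By Wachter's law [24], the limiting spectral distribution of $\mathrm{Id}-P_{SS}$ has lower edge $\delta\big(\sqrt{1-\rho\delta}-\sqrt{\rho(1-\delta)}\big)^2$. Hence, in the region

$$\delta\Big(\sqrt{1-\rho\delta}-\sqrt{\rho(1-\delta)}\Big)^2<1-\frac1\gamma ,$$

with probability tending to one, exact recovery fails from almost every starting point. This gives an explicit upper bound on the phase transition for exact recovery with ratio $\gamma$ and a randomly perturbed initialization.

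## 5. Conclusions

For shrinkages with regularly or rapidly varying redescending tails, divergence of the schedule is enough for convergence. The depth of the schedule then determines the nature of the limit. Depth zero gives continuous dependence on the data. For gradual schedules, positive depth removes almost surely all redundant coefficients below that level, and infinite depth yields basic solutions. For geometric schedules and the usual weights, the ratio $1/\|P_{SS}\|$ separates the basic solutions that attract an open set from those that are almost never reached.

These results have three limitations. First, they do not say that the limit is the sparsest solution. By Lemma 6, under slow cooling every basic solution attracts an open set, so a recovery guarantee must also use the initialization and the early part of the schedule. Second, the almost-everywhere statements apply to any perturbation of $\Phi^\dagger s$ that has a density on $\mathcal A$, however small, but not always to $\Phi^\dagger s$ itself. For $\Phi=(1,1)$ that point never moves. Third, we do not know whether gradualness can be dropped from part 1 of Theorem 2, although Proposition 1 leaves only finitely many non-basic candidates when the depth is infinite.
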